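\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\sK}{\mathcal K}
\newcommand{\sL}{\mathcal L}
\newcommand{\sQ}{\mathcal Q}
\newcommand{\sS}{\mathcal S}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\title{Global Convergence of Sampled Hamilton-Jacobi Descent\\ by Expansion of Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
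\maketitle

\begin{abstract}
Hamilton-Jacobi Moreau Adaptive Descent (HJ-MAD) seeks global minimizers of a continuous function from function values alone. Its existing global guarantees assume that each step returns a proximal point, exactly or up to square-summable errors. This work proves convergence of the sampled algorithm with no hypothesis on its errors. With damped steps, a large enough time cap and $k^2$ samples at step $k$, the objective values converge almost surely to the global minimum from \emph{every} initial point. This holds on compact convex domains, and on $\R^n$ for asymptotically quadratic objectives, with one viscosity schedule for all objectives. The proof shows that inaccurate steps expand volume and so must be rare. Damping is necessary: the result fails for every step size in $[1,2)$.
\end{abstract}

\section{Introduction}

Many nonconvex objectives can be evaluated but not differentiated. For such problems, Heaton, Wu Fung and Osher \cite{HWO} proposed gradient descent on Moreau envelopes with an adaptive time parameter (MAD). They also gave a zero-order implementation (HJ-MAD), in which a weighted mean of Gaussian samples replaces the proximal point. Their main theorem shows that MAD reaches the global minimum value. It needs an exact proximal point at each step, and finding one is itself a global optimization problem. Zhang, Han, Chow, Osher and Schaeffer \cite{Zhang} relaxed exactness to square-summable errors.

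Neither theorem settles whether HJ-MAD converges. When two proximal points compete, the weighted mean falls between them, however small the viscosity and however large the sample. We call this a \emph{tie}. We show that ties are rare along the trajectory, and that this is enough for global convergence.

\paragraph{Contribution} This work extends \cite[Theorem 2.1]{HWO} to the implementable algorithm.
\begin{itemize}
\item[$\blacktriangleright$] Prove almost sure global convergence of sampled HJ-MAD from every initial point, with no summability of the viscosity, no smoothness, and no uniqueness of proximal points or minimizers (Theorem \ref{thm:main}).
\item[$\blacktriangleright$] Bound the measure of failing initial points by a multiple of the viscosity, under hypotheses on the objective and initial time that are weaker than those of \cite{HWO} (Theorem \ref{thm:local}).
\item[$\blacktriangleright$] Show that the damping condition and the order of this bound are sharp (Theorem \ref{thm:sharp}).
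\end{itemize}

\section{Sampled Moreau Adaptive Descent}

We minimize $f$ over a set $\Omega\subseteq\R^n$ and put $f=+\infty$ outside $\Omega$. The setting of \cite{HWO} is $\Omega=\R^n$.

\begin{assumption}\label{as:f}
The set $\Omega$ is closed and convex with nonempty interior. The function $f\colon\Omega\to\R$ is continuous, $f^\star\triangleq\inf f$ is finite, and $\sS_\gamma\triangleq\{x: f(x)\le f^\star+\gamma\}$ is compact for some $\gamma>0$.
\end{assumption}

Let $X^\star$ be the set of global minimizers. The Moreau envelope $u$ and the proximal are given by
\[
\varphi_{x,t}(y)\triangleq f(y)+\frac{\|y-x\|^2}{2t},\qquad u(x,t)\triangleq\min\varphi_{x,t},\qquad \prox_{tf}(x)\triangleq\argmin\varphi_{x,t}.
\]
Algorithm \ref{alg} is HJ-MAD with viscosity $\delta_k$ and $N_k$ samples at step $k$. It uses the time stepping rule of \cite{HWO}. For $0<\eta_-<1<\eta_+$, $0<\theta_1\le\theta_2<1$, $\varepsilon>0$ and $g^0=0$, the rule is
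\begin{equation}\label{eq:time}
t_{k+1}=\begin{cases}
\min(\eta_+t_k,T)&\text{if }\|g^k\|\le\theta_1\|g^{k-1}\|+\varepsilon,\\
t_k&\text{else if }\|g^k\|\le\theta_2\|g^{k-1}\|+\varepsilon,\\
\max(\eta_-t_k,\tau)&\text{otherwise.}
\end{cases}
\end{equation}
We allow $N_k=\infty$, meaning that the sums are replaced by expectations. If no sample lies in $\Omega$, we let $p^k$ be the projection of $Y_1$ onto $\Omega$.

\begin{algorithm}[t]
\caption{HJ-MAD \cite{HWO}, with viscosity and sample schedules}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=1,2,\ldots$}
\STATE Draw $Y_1,\ldots,Y_{N_k}$ independently from $\mathcal N(x^k,\delta_kt_kI)$
\STATE $p^k\leftarrow\sum_iY_i\,e^{-f(Y_i)/\delta_k}\big/\sum_ie^{-f(Y_i)/\delta_k}$
\STATE $g^k\leftarrow(x^k-p^k)/t_k$
\STATE $x^{k+1}\leftarrow x^k-\alpha t_kg^k=(1-\alpha)x^k+\alpha p^k$
\STATE Compute $t_{k+1}$ from \eqref{eq:time}
\ENDFOR
\end{algorithmic}
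\end{algorithm}

We keep the lower bound on the step size from \cite{HWO} and require damping.

\begin{assumption}\label{as:par}
The parameters satisfy $\alpha\in(1-\sqrt{\eta_-},1)$ and $0<\tau\le t_1\le T$, and $x^1\in\Omega$.
\end{assumption}

The conditions on the schedules do not involve $f$.

\begin{assumption}\label{as:sch}
The sequences $\{\delta_k\}$ and $\{N_k\}$ are deterministic, $\delta_k>0$ is nonincreasing, $N_k\ge k^2$, and $\delta_k\ln N_k\to\infty$.
\end{assumption}

We call the sample sizes \emph{moderate} if they are nondecreasing and $N_k\le e^k$ for all large $k$. An admissible choice with moderate sample sizes and $\delta_k\to0$ is
\[
N_k=k^2,\qquad \delta_k=1/\sqrt{\ln(k+1)}.
\]
The next assumption serves only to keep the iterates bounded.

\begin{assumption}\label{as:bd}
Either $\Omega$ is compact, or $\Omega=\R^n$ and there are $\lambda,L>0$ such that $\big|f(x)-\lambda\|x\|^2\big|\le L(1+\|x\|)$ for all $x$.
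\end{assumption}

Finally, we name the points at which even exact MAD can stall.

\begin{definition}
A point $x$ is \emph{spurious} if $x\in\prox_{Tf}(x)$ and $f(x)>f^\star$.
\end{definition}

\begin{remark}
A spurious point satisfies $f(x)-f^\star\le\dist(x,X^\star)^2/2T$. It also satisfies $0\in\partial f(x)$ for the Fr\'echet subdifferential \cite[Lemma A.5]{HWO}. This has two consequences.
\begin{enumerate}[label=\roman*)]
\item The gap condition of \cite{HWO,Zhang}, that every stationary point in $\sS_\gamma$ is a global minimizer, excludes spurious points from $\sS_\gamma$. With Assumption \ref{as:bd}, it excludes them everywhere once $T$ exceeds the finite number $\sup_{x\in\Omega\setminus\sS_\gamma}\dist(x,X^\star)^2/(2f(x)-2f^\star)$.
\item There are no spurious points if $f-f^\star\ge c\dist(\cdot,X^\star)^2$ and $2cT>1$, even when the gap condition fails. In every dimension, the theorem below therefore covers the Rastrigin function for $T>1/2$ and the Griewank function for $T>2000$.
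\end{enumerate}
\end{remark}

We can now state the main result.

\begin{theorem}[\sc Global Minimization by Sampling]\label{thm:main}
Let Assumptions \ref{as:f}--\ref{as:bd} hold, and suppose there are no spurious points. The following hold with probability one, for every $x^1\in\Omega$ if the sample sizes are moderate and for Lebesgue almost every $x^1\in\Omega$ otherwise.
\begin{enumerate}[label=\roman*)]
\item If $\delta_k\to0$, then $f(x^k)\to f^\star$ and $\dist(x^k,X^\star)\to0$.
\item For each $\beta>0$ there is $\bar\delta>0$, depending only on $\beta$, $f$ and the parameters, such that $\lim\delta_k<\bar\delta$ implies $\limsup f(x^k)\le f^\star+\beta$.
\end{enumerate}
Without Assumption \ref{as:bd}, part i) holds on the event that $\{x^k\}$ is bounded.
\end{theorem}

Part ii) includes constant viscosity, which is how HJ-MAD is stated in \cite{HWO}. The next theorem drops Assumption \ref{as:bd} and permits spurious points outside $\sS_\gamma$. Its set $\mathcal D$ contains every $x^1\in\Omega$ that meets the condition $t_1\ge\|x^1-x^\star\|^2/2\gamma$ of \cite{HWO} for some $x^\star\in X^\star$.

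\begin{theorem}\label{thm:local}
Let Assumptions \ref{as:f}--\ref{as:sch} hold, and suppose $\sS_\gamma$ contains no spurious point. Set $\mathcal D\triangleq\{x\in\Omega:u(x,t_1)\le f^\star+\gamma\}$. There are $\bar\delta,A,C>0$, depending only on $f$ and the parameters, with the following property. If $\delta_1\le\bar\delta$, $\delta_k\to0$ and $\delta_k\ln N_k\ge A$ for all $k$, then
\[
\int_{\mathcal D}\Prob\big(f(x^k)\not\to f^\star\ \big|\ x^1=x\big)\,dx\le C\delta_1 .
\]
\end{theorem}

\section{Connections to Volume Expansion}

This section outlines the argument, and Appendix \ref{app:proofs} gives the proofs. Given $(x,t,\delta)$, let $\rho$ be the probability density proportional to $e^{-\varphi_{x,t}/\delta}$. Define
\[
F\triangleq-\delta\ln\int e^{-\varphi_{x,t}(y)/\delta}\,dy,\qquad m\triangleq\E_\rho\,y,\qquad V\triangleq\E_\rho\|y-m\|^2,\qquad J\triangleq1+\frac V\delta .
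\]
The Cole-Hopf solution of the viscous Hamilton-Jacobi equation is $u^\delta=F+\frac{n\delta}2\ln(2\pi\delta t)$, and $\nabla u^\delta=(x-m)/t$ \cite{HWO}. A step with $N=\infty$ is thus the map $G(x)\triangleq(1-\alpha)x+\alpha m(x)$. For small $\delta$, the mean $m$ nearly minimizes $\varphi_{x,t}$ whenever $V$ is small, so $V$ measures ties.

Differentiating under the integral gives the standard identity $Dm=\Cov_\rho(y)/(\delta t)$ (see \cite[Theorem 2.2]{Naldi}). Hence $DG$ is symmetric with $DG\succeq(1-\alpha)I$, and
\begin{equation}\label{eq:jac}
\|G(x)-G(x')\|\ge(1-\alpha)\|x-x'\|,\qquad \det DG\ge(1-\alpha)^n+\frac{\alpha(1-\alpha)^{n-1}V}{\delta T}\ge c\,J,
\end{equation}
where $c>0$ depends only on $n,\alpha,T$. A step contracts volume by at most a fixed factor, while a tie expands it by a factor of order $1/\delta$. A bounded region has no room for sustained expansion. Writing $V_k$ for the variance at step $k$, this leads to
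\begin{equation}\label{eq:rare}
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\ln\Big(1+\frac{V_k}{\delta_k}\Big)\le C
\end{equation}
along almost every bounded trajectory. Sampling spreads a point over a length of at least about $\sqrt{\delta/N}$. For moderate sample sizes this gives \eqref{eq:rare} from every initial point.

By \eqref{eq:rare}, there are long runs of steps without ties. One such run brings the iterate near $X^\star$. There $F$ is nonincreasing up to summable sampling errors, whether or not further ties occur.

\section{Time Evolution and Sharpness}

A tie followed by a decrease in time can raise the envelope, which never happens in exact MAD. Parts ii) and iii) below exploit this. The proof is in Appendix \ref{app:ex}.

\begin{theorem}[\sc Sharpness]\label{thm:sharp}\leavevmode
\begin{enumerate}[label=\roman*)]
\item For $N_k\equiv\infty$, ``almost every'' cannot be replaced by ``every'' in Theorem \ref{thm:main}.
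\item Let $\alpha\in[1,2)$ and $\eta_-\in((1-\alpha)^2,1)$. There are time parameters, a continuous $f$ on a square with no spurious points, and a disc of initial points from which, with probability at least $1/2$, we have $f(x^k)\ge f^\star+1$ for all $k$. This holds for all schedules in Assumption \ref{as:sch} with $\delta_{k+1}\ge\delta_k/2$, with $\delta_1$ small enough and with $\inf_k\delta_k\ln N_k$ large enough.
\item The bound $C\delta_1$ in Theorem \ref{thm:local} cannot be replaced by $o(\delta_1)$, even under all the hypotheses of \cite[Theorem 2.1]{HWO}.
\end{enumerate}
\end{theorem}

Thus, of the step sizes $|1-\alpha|<\sqrt{\eta_-}$ allowed for exact MAD, Theorem \ref{thm:main} holds for precisely those below one.

\paragraph{Limitations} The results are asymptotic, and we prove no rate. Although $N_k$ may be polynomial in $k$, it exceeds every exponential in $1/\delta_k$, so we make no claim of efficiency. When $X^\star$ has several points, we do not show that $\{x^k\}$ has a single limit.

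\section{Related Works}

\paragraph{Moreau Envelope Minimization} The closest results are \cite[Theorem 2.1]{HWO} and \cite[Theorems 1 and 2]{Zhang}. The latter assume that the distances from $p^k$ to proximal points are square-summable, or bounded by a square-summable sequence outside events of summable probability. The accompanying $O(\delta)$ error bound \cite[Theorem 4]{Zhang} needs a unique nondegenerate proximal point near which $f$ is $C^2$. Naldi, Labarri\`ere, Molinari and Villa \cite{Naldi} avoid error accumulation by fixing $\delta$ and $t$. For nonconvex $f$, they show that bounded sampled trajectories converge to stationary points of $u^\delta$, and they give conditions under which a large $t$, depending on $\delta$, makes $u^\delta$ convex.

\paragraph{Global Optimization Algorithms} Fornasier, Huang, Klemenc and Malaspina \cite{FHKM} prove global convergence of the undamped iteration, known as consensus hopping, to a point near a unique minimizer. They fix the sampling variance $\delta t$, so $t$ grows as $\delta$ shrinks. Proximal basin hopping \cite{PBH} also assumes a unique minimizer. It adds a local solver and resolves ties by rejecting steps and increasing $t$. In our results the time cap does not depend on the target accuracy, and no step is rejected.

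\paragraph{Saddle Avoidance} Almost sure avoidance of saddles is usually proved with stable manifold theorems \cite{Lee,MB}. Davis and Drusvyatskiy \cite{DD} use damping to give proximal iterations a Lipschitz inverse, as we do in \eqref{eq:jac}. A tie need not be a fixed point, so we count volume instead. Bounding the measure of a set of orbits through Jacobians is classical in ergodic theory \cite{BR}. To our knowledge, its use here and its extension to the sampled step (Lemma \ref{lem:vol}) are new.

\section{Conclusion}

Damped HJ-MAD reaches the global minimum without a proximal oracle or any assumption on its errors. The covariance that makes a step inaccurate also makes it expand volume, which limits how often such steps occur. Explicit rates remain to be found.

\appendix
\section{Proofs}\label{app:proofs}

In this appendix Assumptions \ref{as:f}--\ref{as:sch} hold, and we normalize $f^\star=0$. All times lie in $[\tau,T]$, and convexity gives $x^k,p^k\in\Omega$. We write $B_R$ for the closed ball of radius $R$ about the origin, $B(z,r)$ for an open ball, and $|\cdot|$ for the volume of a set. Constants $C$ may depend on $f$, the parameters and $R$, but not on $x,t,\delta,N$ or $k$.

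An index $k$ on $\varphi,u,F,\rho,m,V,J$ means evaluation at $(x^k,t_k,\delta_k)$. The sampling error is $e^k\triangleq p^k-m_k$. The envelope is continuous in $x$ and nonincreasing in $t$. The set
\[
\sQ\triangleq\{x\in\Omega:u(x,T)\le\gamma\}
\]
is compact, because it is closed and lies within $\sqrt{2T\gamma}$ of $\sS_\gamma$.

We begin with a uniform version of the classical Laplace principle.

\begin{lemma}\label{lem:lap}
As $\delta\to0$, we have $F\to u$ and $\E_\rho e^{\varphi-u}\to1$, uniformly in $x\in B_R$ and $t$. In particular $\E_\rho\varphi\to u$ uniformly, and each moment of $\rho$ is uniformly bounded for small $\delta$.
\end{lemma}
\begin{proof}
Let $Z_\delta\triangleq\int e^{-(\varphi-u)/\delta}$, so that $F-u=-\delta\ln Z_\delta$. Since $u\le C$ and $\varphi(y)\ge\|y-x\|^2/2T$, we have $Z_\delta\le Z_1\le C$ for $\delta\le1$. For the same reason, all points $\hat x\in\prox_{tf}(x)$ lie in one compact subset of $\Omega$.

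Fix a closed ball $B\subset\Omega$ and $\beta>0$. Uniform continuity gives $s\in(0,1)$, independent of $(x,t)$, such that $\varphi\le u+\beta$ on $(1-s)\hat x+sB\subset\Omega$. Thus $Z_\delta\ge s^n|B|e^{-\beta/\delta}$, and so $\delta\ln Z_\delta\to0$ uniformly. For $\delta\le1/2$, Jensen's inequality yields
\[
1\le\E_\rho e^{\varphi-u}\le\big(\E_\rho e^{(\varphi-u)/2\delta}\big)^{2\delta}=(Z_{2\delta}/Z_\delta)^{2\delta}\to1 .
\]
The last claims follow from $0\le\varphi-u\le e^{\varphi-u}-1$ and $\varphi(y)\ge\|y-x\|^2/2T$.
\end{proof}

It follows that a step with small variance is nearly a proximal step.

\begin{lemma}\label{lem:acc}
Given $R,\kappa>0$, there is $\omega>0$ such that $\varphi_{x,t}(p)\le u(x,t)+\kappa$ whenever $x\in B_R$, $p\in\Omega$ and $\max(\delta,V,\|p-m\|)\le\omega$.
\end{lemma}
\begin{proof}
For small $\omega$, Lemma \ref{lem:lap} gives $\E_\rho(\varphi-u)\le\kappa/6$. Two applications of Markov's inequality give $y\in\Omega$ with $\varphi(y)\le u+\kappa/2$ and $\|y-m\|^2\le3\omega$. The points $y$ and $p$ lie in a fixed compact subset of $\Omega$, and $\|y-p\|\le\sqrt{3\omega}+\omega$. By uniform continuity, $\varphi(p)\le\varphi(y)+\kappa/2$ for small $\omega$.
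\end{proof}

Call step $k$ \emph{$\kappa$-accurate} if $\varphi_k(p^k)\le u_k+\kappa$. The next lemma is an inexact, finite-horizon form of the argument in \cite[Lemma A.8 and Theorem 2.1]{HWO}.

\begin{lemma}\label{lem:entry}
Let $\mu\triangleq(1-(1-\alpha)^2/\eta_-)/2T>0$. A $\kappa$-accurate step satisfies
\begin{equation}\label{eq:desc}
u_{k+1}\le u_k+\kappa-\mu\|x^k-p^k\|^2 .
\end{equation}
Let $\sK\subseteq\Omega$ be compact with no spurious point, and let $\ell>0$. There are $K\in\mathbb N$ and $\kappa>0$ such that any $K$ consecutive $\kappa$-accurate steps taken from points of $\sK$ include an index $j$ with $t_j=T$ and $u_j\le\ell$.
\end{lemma}
\begin{proof}
Since $t_{k+1}\ge\eta_-t_k$,
\[
u_{k+1}\le f(p^k)+\frac{(1-\alpha)^2}{2\eta_-t_k}\|x^k-p^k\|^2\le\varphi_k(p^k)-\mu\|x^k-p^k\|^2,
\]
which gives \eqref{eq:desc}. Next, there is $s\in(0,\varepsilon\tau]$ such that, for $x\in\sK$ and $p\in\Omega$,
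\begin{equation}\label{eq:near}
\|x-p\|\le s\ \text{ and }\ \varphi_{x,T}(p)\le u(x,T)+s\quad\Longrightarrow\quad u(x,T)\le\ell .
\end{equation}
Otherwise, letting $s\to0$ would produce $x\in\sK$ with $f(x)=u(x,T)\ge\ell$, a spurious point.

Choose integers $M\ge(1+\max_\sK u(\cdot,\tau))/(\mu s^2)$ and $q\ge0$ with $\eta_+^q\tau\ge T$. Set $K=(M+1)(q+1)$ and $\kappa=\min(s,1/K)$. Summing \eqref{eq:desc} shows that at most $M$ of the $K$ steps have $\|x^k-p^k\|>s$. So some $q+1$ consecutive steps all have $\|x^k-p^k\|\le s$, and hence $\|g^k\|\le\varepsilon$. By \eqref{eq:time}, the last of them has time $T$, and \eqref{eq:near} applies to it.
\end{proof}

Near $X^\star$ accuracy is no longer needed. We use two standard facts about the entropy $H(\nu)=-\int\nu\ln\nu$ of a density. The Gibbs variational principle states that $F\le\E_\nu\varphi-\delta H(\nu)$, with equality at $\nu=\rho$. The maximum entropy property of Gaussians gives $H(\rho)\le\frac n2\ln(2\pi eV/n)$.

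\begin{lemma}\label{lem:trap}
There is $\ell_0>0$ such that each $\ell\in(0,\ell_0]$ admits $d(\ell)>0$ with the following property. If
\[
t_j=T,\qquad u_j\le\ell,\qquad\delta_j\le d(\ell),\qquad\sum_{k\ge j}\|e^k\|^2\,\one_\sQ(x^k)\le2T\ell,
\]
then $t_k=T$ and $u_k\le4\ell\le\gamma$ for all $k\ge j$.
\end{lemma}
\begin{proof}
Choose $\ell_0$ with $4\ell_0\le\gamma$, $5\sqrt{T\ell_0}\le\min(1,\varepsilon T)$ and $10T\ell_0\le n/(2\pi e)$. By Lemma \ref{lem:lap}, choose $d(\ell)$ so that $|F-u|\le\ell$ and $\E_\rho\varphi\le u+\ell$ whenever $\delta\le d(\ell)$ and $\dist(x,\sQ)\le1$.

Suppose the claim holds for the indices $j,\ldots,k$, and let $i$ be one of them. Then $x^i\in\sQ$ and
\[
V_i+\|x^i-m_i\|^2\le2T\,\E_{\rho_i}\varphi_i\le10T\ell .
\]
Hence $H(\rho_i)\le0$ and $\|x^i-p^i\|\le\sqrt{10T\ell}+\sqrt{2T\ell}\le\min(1,\varepsilon T)$. It follows that $t_{i+1}=T$ and $\dist(x^{i+1},\sQ)\le1$. Since $\delta_{i+1}\le\delta_i$ and $H(\rho_i)\le0$,
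\[
F_{i+1}\le\E_{\rho_i}\varphi_{i+1}-\delta_iH(\rho_i)=F_i+\frac{\|x^{i+1}-m_i\|^2-\|x^i-m_i\|^2}{2T}\le F_i+\frac{\|e^i\|^2}{2T}.
\]
The last inequality uses $x^{i+1}-m_i=(1-\alpha)(x^i-m_i)+\alpha e^i$ and convexity of $\|\cdot\|^2$. Summing over $i$ gives $u_{k+1}\le F_{k+1}+\ell\le F_j+2\ell\le4\ell$.
\end{proof}

We now study one step with fixed $(t,\delta,N)$ from a point $x\in\R^n$. Let $\Prob_x$ be the law of the samples. The estimate $p$ is a function of the samples alone. Set
\[
e\triangleq p-m(x),\qquad x^+\triangleq(1-\alpha)x+\alpha p=G(x)+\alpha e,\qquad r\triangleq\sqrt{\delta\tau/N}.
\]
Given $R$, call $(\delta,N)$ \emph{fine} if $\delta\le d_R$ and $\delta\ln N\ge A_R$. Here $d_R\le1$ is small enough for the moment bounds of Lemma \ref{lem:lap} to hold on $B_{R+1}$, and $A_R$ is large enough for the next two proofs. Fineness forces $N\ge\exp(A_R)$, so positive powers of $N$ absorb constants. The following lemma shows that the sampling error is small and that its law varies slowly with $x$.

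\begin{lemma}\label{lem:samp}
Let $(\delta,N)$ be fine, $N<\infty$ and $x,x'\in B_{R+1}$. Then $N^{-0.51}\le r\le N^{-1/3}$, and:
\begin{enumerate}[label=\roman*)]
\item $\Prob_x(\|e\|>N^{-1/3})\le N^{-n}$.
\item If $\|x-x'\|\le N^{-0.3}$, the errors $e,e'$ at $x,x'$ can be coupled so that $\Prob(\|e-e'\|>r)\le N^{-n}$.
\item If $\|x-x'\|\le r$, then $J(x)\le2J(x')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w\triangleq\exp(-f/\delta)\in[0,1]$ and $\bar w\triangleq\E_xw(Y_1)$. Integrating over a fixed ball in $\Omega$ gives $\bar w\ge\exp(-C/\delta)$. For large $A_R$ we therefore have $\bar w\ge N^{-0.01}$ and $\delta\tau\ge N^{-0.01}$, and the bounds on $r$ follow.

Let $\psi(y)\triangleq(w(y),yw(y))$ and $(a,b)\triangleq N^{-1}\sum_i\psi(Y_i)-\E_x\psi(Y_1)$. When $\bar w+a>0$,
\begin{equation}\label{eq:ratio}
e=\frac{b-am}{\bar w+a}.
\end{equation}
Rosenthal's inequality \cite{Ros}, applied to each coordinate, states that i.i.d.\ random vectors $X_i$ satisfy
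\[
\E\Big\|\sum_{i=1}^N(X_i-\E X_i)\Big\|^s\le C_s\Big[(N\,\E\|X_1\|^2)^{s/2}+N\,\E\|X_1\|^s\Big],\qquad s\ge2 .
\]
We use it with $s=100(n+1)$. Each moment of $\psi(Y_1)$ is bounded by a constant.

i) By Rosenthal's and Markov's inequalities, $\|(a,b)\|\le N^{-0.49}$ except with probability $CN^{-n-1}$. In that case $\bar w+a\ge N^{-0.01}/2$, and \eqref{eq:ratio} gives $\|e\|\le CN^{-0.48}\le N^{-1/3}$.

ii) Primes denote quantities at $x'$. The total variation distance between the two Gaussians is at most $\|x-x'\|/\sqrt{\delta t}\le N^{-1/4}$. Take i.i.d.\ pairs $(Y_i,Y_i')$ with $\Prob(Y_i\ne Y_i')\le N^{-1/4}$. Cauchy-Schwarz gives $\E\|\psi(Y_1)-\psi(Y_1')\|^2\le CN^{-1/8}$, and so
\[
\E\|(a,b)-(a',b')\|^s\le CN^{-9s/16}.
\]
Except with probability $CN^{-n-1}$, both $(a,b)$ and $(a',b')$ have norm at most $N^{-0.49}$ and they differ by at most $N^{-0.55}$. Also $|\bar w-\bar w'|\le N^{-1/4}$, and $\|m-m'\|\le N^{-1/4}$ because $\|Dm\|\le C/\delta$. The numerators in \eqref{eq:ratio} then differ by at most $CN^{-0.55}$, and the denominators by at most $2N^{-1/4}$. Thus
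\[
\|e-e'\|\le CN^{-0.55+0.01}+CN^{-0.49-0.25+0.02}\le N^{-0.51}\le r .
\]

iii) We have $\nabla V=\Cov_\rho(\|y-m\|^2,y)/(\delta t)$, so $\|\nabla J\|\le C/\delta^2\le CN^{0.02}$. Hence $|J(x)-J(x')|\le1\le J(x')$.
\end{proof}

The next lemma is the central new estimate. It extends the change of variables for $G$ to the sampled step. For Borel $h\ge0$, define
\[
(\sL h)(x)\triangleq\one_{B_R}(x)\,J(x)\,\E_xh(x^+),\qquad h^{[r]}(z)\triangleq\sup_{B(z,r)}h,\qquad\|h\|_{[r]}\triangleq\int h^{[r]} .
\]
The function $h^{[r]}$ is lower semicontinuous, hence Borel. An open ball of radius $r'\ge r$ is covered by at most $(3r'/r)^n$ open balls of radius $r$, and $h^{[r]}\ge h(z)$ on $B(z,r)$. Therefore
\begin{equation}\label{eq:scale}
\|h\|_{[r']}\le(3r'/r)^n\|h\|_{[r]},\qquad\sup h\le\|h\|_{[r]}/|B_r| .
\end{equation}

\begin{lemma}\label{lem:vol}
If $(\delta,N)$ is fine, then $\int_{B_{R+1}}J\le C$ and $\int\sL h\le C\int h$. If also $N<\infty$, then $\|\sL h\|_{[r]}\le C\|h\|_{[r]}$.
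\end{lemma}
\begin{proof}
By \eqref{eq:jac}, $G$ is injective and
\begin{equation}\label{eq:cov}
\int J(x)\,h(G(x))\,dx\le C\int h .
\end{equation}
This settles the case $N=\infty$. It also bounds $\int_{B_{R+1}}J$, since $G(B_{R+1})$ lies in a fixed ball. Now let $N<\infty$ and define the measure
\[
\Lambda(E)\triangleq\int_{B_{R+1}}J(x)\,\Prob_x(x^+\in E)\,dx .
\]
We bound $\Lambda$ on balls of radius $r$ (Step 1), show that sampling smooths at this scale (Step 2), and deduce the two estimates (Step 3).

\textbf{Step 1.} Fix $z$ and let $U\triangleq\{x\in B_{R+1}:\|G(x)-z\|\le2N^{-1/3}\}$. For $x\in B_{R+1}\setminus U$, Lemma \ref{lem:samp}i gives $\Prob_x(x^+\in B(z,r))\le N^{-n}$. By \eqref{eq:jac}, $\diam U\le N^{-0.3}$. If $U$ is nonempty, fix $x'\in U$ and let $e'$ be the error at $x'$. For every $x\in U$, Lemma \ref{lem:samp}ii gives
\[
\Prob_x\big(x^+\in B(z,r)\big)\le\Prob\big(G(x)\in B(z-\alpha e',2r)\big)+N^{-n}.
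\]
The law of $e'$ does not depend on $x$. Multiply by $J(x)$, integrate, and apply \eqref{eq:cov} for each value of $e'$. This yields
\begin{equation}\label{eq:ball}
\Lambda(B(z,r))\le Cr^n+CN^{-n}\le Cr^n .
\end{equation}

\textbf{Step 2.} This is a likelihood ratio argument in the spirit of the Cram\'er-Rao bound. For $\|v\|<r$,
\[
\frac{d\Prob_{x+v}}{d\Prob_x}=\exp\Big(\frac{\langle v,\sum_i(Y_i-x)\rangle}{\delta t}-\frac{N\|v\|^2}{2\delta t}\Big),\qquad\frac{N\|v\|^2}{2\delta t}\le\frac12 .
\]
By Jensen's inequality, the average of this ratio over $v\in B(0,r)$ is at least $\exp(-1/2)>1/2$ for every sample. So $\Prob_x$ is at most twice the average of the measures $\Prob_{x+v}$. Under $\Prob_{x+v}$ we have $(1-\alpha)x+\alpha p=x^+-(1-\alpha)v$, where $x^+$ is now the step from $x+v$. With Lemma \ref{lem:samp}iii, we obtain for $x\in B_R$
\begin{equation}\label{eq:smooth}
(\sL h)(x)\le\frac4{|B_r|}\int_{B(0,r)}J(x+v)\,\E_{x+v}h\big(x^+-(1-\alpha)v\big)\,dv .
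\end{equation}

\textbf{Step 3.} Integrating \eqref{eq:smooth} in $x$ and using \eqref{eq:ball},
\[
\int\sL h\le\frac C{r^n}\int_{B(0,r)}\int h(z-(1-\alpha)v)\,\Lambda(dz)\,dv\le\frac C{r^n}\int h(y)\,\Lambda(B(y,r))\,dy\le C\int h .
\]
Inequality \eqref{eq:smooth} also gives, for every $x\in\R^n$,
\[
(\sL h)^{[r]}(x)\le\frac C{r^n}\int_{B(x,2r)\cap B_{R+1}}J(x')\,\E_{x'}h^{[r]}(x^+)\,dx' .
\]
Integrate in $x$, and note that $h^{[r]}(z)\le h^{[2r]}(y)$ for $y\in B(z,r)$. By \eqref{eq:ball} and \eqref{eq:scale},
\[
\|\sL h\|_{[r]}\le C\int h^{[r]}\,d\Lambda\le\frac C{r^n}\int h^{[2r]}(y)\,\Lambda(B(y,r))\,dy\le C\|h\|_{[r]} .\qedhere
\]
\end{proof}

Iterating this estimate proves \eqref{eq:rare}. Below, ``for typical $x^1$'' means for every $x^1\in\Omega$ if the sample sizes are moderate, and for almost every $x^1\in\Omega$ otherwise.

\begin{lemma}\label{lem:rare}
Given $R$, there is $C_R$ such that the following holds for typical $x^1$ whenever $\lim\delta_k<d_R$. Almost surely on the event that $x^k\in B_R$ for all large $k$, we have $\|e^k\|\le k^{-2/3}$ for all large $k$, and
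\[
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\ln J_k\le C_R .
\]
\end{lemma}
\begin{proof}
The error bound follows from Lemma \ref{lem:samp}i, $N_k\ge k^2$ and the Borel-Cantelli lemma. Fix any $j$ such that $(\delta_k,N_k)$ is fine for all $k\ge j$, and set
\[
W_K\triangleq\one_{B_R}(x^{K+1})\prod_{k=j}^KJ_k\one_{B_R}(x^k).
\]
It suffices to find $C_1$, independent of $j$ and the schedules, such that almost surely $W_K\le(2C_1)^K$ for all large $K$.

The rule \eqref{eq:time} permits at most $3^K$ sequences $\mathbf t=(t_j,\ldots,t_K)$. For each one, run an auxiliary trajectory from $x^j$ with these prescribed times and the same standard Gaussian draws. The true trajectory is one of them. Hence
\begin{equation}\label{eq:words}
\E[W_K\mid x^j]\le\sum_{\mathbf t}h_{\mathbf t}(x^j),\qquad h_{\mathbf t}\triangleq\sL_j\cdots\sL_K\one_{B_R},
\end{equation}
where $\sL_k$ is the operator for $\delta_k$, $N_k$ and the prescribed time $t_k$.

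\emph{Moderate sample sizes.} The radii $r_k=\sqrt{\delta_k\tau/N_k}$ are nonincreasing. Alternating Lemma \ref{lem:vol} with \eqref{eq:scale} gives
\[
\|h_{\mathbf t}\|_{[r_j]}\le C^K\prod_{k=j}^{K-1}(r_k/r_{k+1})^n=C^K(r_j/r_K)^n,\qquad\text{and so}\qquad\sup h_{\mathbf t}\le C^Kr_K^{-n}.
\]
For large $K$ we have $r_K\ge1/N_K\ge\exp(-K)$. Thus $\E W_K\le C_1^K$ for every $x^1$. Markov's inequality and the Borel-Cantelli lemma finish this case.

\emph{General sample sizes.} Let $x^1$ be random with a positive density on $\Omega$. Every step with a prescribed time, fine or not, preserves absolute continuity. For $N=\infty$ this follows from \eqref{eq:cov}. For $N<\infty$, the point $x$ and the samples have a joint density, and $x\mapsto(1-\alpha)x+\alpha p$ is an affine bijection for fixed samples. Only finitely many time sequences precede step $j$, so $x^j$ has a density $\chi$.

For each $M\in\mathbb N$, \eqref{eq:words} and Lemma \ref{lem:vol} give
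\[
\E\big[W_K\one_{\{\chi(x^j)\le M\}}\big]\le M\sum_{\mathbf t}\int h_{\mathbf t}\le MC_1^K .
\]
Apply the Borel-Cantelli lemma for each $M$. Fubini's theorem then gives the claim for almost every $x^1$.
\end{proof}

The last lemma is the only one that uses Assumption \ref{as:bd}.

\begin{lemma}\label{lem:bd}
Under Assumption \ref{as:bd}, there are $R,d>0$ such that, if $\lim\delta_k<d$, then almost surely $x^k\in B_R$ for all large $k$.
\end{lemma}
\begin{proof}
Only the case $\Omega=\R^n$ needs proof. Fix $D>L/\lambda$. For large $\|x\|$, let $s\triangleq\|x\|-1$ and let $B$ be the unit ball centered at $x-(D+2)x/\|x\|$. Then $B\subseteq B_{s-D}$. The values $f_{\rm in}\triangleq\sup_Bf$ and $f_{\rm out}\triangleq\inf_{\|y\|\ge s}f(y)$ satisfy
\[
f_{\rm out}-f_{\rm in}\ge2\lambda Ds-\lambda D^2-2L(1+s)\to\infty\quad\text{as }s\to\infty .
\]
For $\delta\le1$, a sample lies in $B$ with probability at least $q\triangleq\exp(-C_2/\delta)$, with $C_2$ independent of $x$. By Chebyshev's inequality, except with probability $C/(Nq)$, at least $Nq/2$ samples lie in $B$ and $\sum_i(1+\|Y_i-x\|)\le C_3N$. In that case
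\[
\frac1N\sum_i(\|Y_i\|-s)\exp\Big(-\frac{f(Y_i)}\delta\Big)\le C_3\exp\Big(-\frac{f_{\rm out}}\delta\Big)-\frac D2\exp\Big(-\frac{f_{\rm in}+C_2}\delta\Big).
\]
There is $R_0$ such that the right side is negative for all $\|x\|\ge R_0$ and $\delta\le1$, and then $\|p\|\le\|x\|-1$. The same computation with expectations covers $N=\infty$.

For large $k$ we have $N_k\exp(-C_2/\delta_k)\ge N_k^{2/3}\ge k^{4/3}$, so the exceptional probabilities are summable. Thus, almost surely for large $k$, $\|x^k\|\ge R_0$ implies $\|x^{k+1}\|\le\|x^k\|-\alpha$. Take $d=d_{R_0}$. By Lemmas \ref{lem:lap} and \ref{lem:samp}i, there is a fixed $R\ge R_0$ such that, almost surely for large $k$, $\|x^k\|\le R_0$ implies $\|x^{k+1}\|\le R$. The iterates therefore enter $B_R$ and stay there.
\end{proof}

We now assemble the two convergence theorems.

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Let $\sK\subseteq\Omega$ be compact with no spurious point, and let $\beta>0$. We choose $\bar\delta$ (Step 1), find long runs of accurate steps (Step 2), and show that trajectories eventually in $\sK$ end within $\beta$ of optimality (Step 3). The theorem then follows (Step 4).

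\textbf{Step 1.} The set $\sQ$ is compact and $u(\cdot,T)$ vanishes only on $X^\star$. So there is $\ell\in(0,\ell_0]$ such that
\begin{equation}\label{eq:final}
x\in\Omega,\ u(x,T)\le4\ell\quad\Longrightarrow\quad f(x)\le\beta\ \text{ and }\ \dist(x,X^\star)\le\beta .
\end{equation}
Take $R$ with $\sK\cup\sQ\subseteq B_R$. Take $K,\kappa$ from Lemma \ref{lem:entry} and $\omega$ from Lemma \ref{lem:acc}. Choose $\bar\delta\le\min(d_R,d(\ell),\omega)$ so small that $\ln(1+\omega/\bar\delta)>KC_R$.

\textbf{Step 2.} Let $\lim\delta_k<\bar\delta$ and let $x^1$ be typical. We argue almost surely on the event that $x^k\in\sK$ for all large $k$. Suppose every sufficiently late block of $K$ consecutive indices contained some $k$ with $V_k>\omega$. Since $J_k\ge1$ for all $k$, the limit superior in Lemma \ref{lem:rare} would be at least $K^{-1}\ln(1+\omega/\bar\delta)>C_R$, a contradiction. So there are arbitrarily late blocks on which $V_k\le\omega$. Late blocks also have $\delta_k\le\omega$ and $\|e^k\|\le k^{-2/3}\le\omega$. By Lemma \ref{lem:acc}, their steps are $\kappa$-accurate.

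\textbf{Step 3.} Lemma \ref{lem:entry} gives arbitrarily large $j$ with $t_j=T$ and $u_j\le\ell$. For large $j$ we also have $\delta_j\le d(\ell)$ and $\sum_{k\ge j}\|e^k\|^2\le2T\ell$. By Lemma \ref{lem:trap} and \eqref{eq:final}, $f(x^k)\le\beta$ and $\dist(x^k,X^\star)\le\beta$ for all $k\ge j$.

\textbf{Step 4.} If $\delta_k\to0$, apply Steps 1--3 with $\sK=\Omega\cap B_i$ and $\beta=1/i$ for all large integers $i$. This proves i) on the event that $\{x^k\}$ is bounded. Under Assumption \ref{as:bd}, this event has probability one by Lemma \ref{lem:bd}. For ii), take $R$ and $d$ from Lemma \ref{lem:bd}, use $\sK=\Omega\cap B_R$, and replace $\bar\delta$ by $\min(\bar\delta,d)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:local}]
We enlarge $\sQ$ slightly (Step 1), bound the measure of two bad events (Step 2), and prove convergence outside them (Step 3).

\textbf{Step 1.} Choose $R_0$ with $\sQ\subset B(0,R_0)$ and let $R=R_0+\sqrt{2T(\gamma+1)}$. The spurious points in $B_R$ form the compact set $\{x\in\Omega\cap B_R:f(x)=u(x,T)\ge\gamma\}$, which misses $\sQ$. The compact set $\{x\in\Omega:R_0\le\|x\|\le R\}$ also misses $\sQ$. So for some $\beta\in(0,1)$, the set
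\[
\sK\triangleq\{x\in\Omega\cap B_R:u(x,T)\le\gamma+\beta\}
\]
lies in $B_{R_0}$ and has no spurious point. Take $K,\kappa$ from Lemma \ref{lem:entry} with $\ell=\ell_0$, and reduce $\kappa$ so that $K\kappa\le\beta$. Take $\omega$ from Lemma \ref{lem:acc}, and let $\bar\delta=\min(d_R,d(\ell_0),\omega)$. Since $N_k\ge\max(k^2,\exp(A/\delta_1))$,
\[
S\triangleq\sum_kN_k^{-2/3}\le\exp\Big(-\frac A{12\delta_1}\Big)\sum_kk^{-7/6}.
\]
Choose $A\ge A_R$ so large that $S\le\min(\delta_1,\omega^2,2T\ell_0)$ for all $\delta_1\le\bar\delta$.

\textbf{Step 2.} Let $E_1$ be the event that $x^k\in B_R$ and $\|e^k\|>N_k^{-1/3}$ for some $k$. By Lemma \ref{lem:samp}i, its probability is at most $S\le\delta_1$. Let $E_2$ be the event that $x^1,\ldots,x^j\in B_R$ and $V_j>\omega$ for some $j\le K$. Note that $V_j>\omega$ implies $J_j>\omega/\delta_1$. Summing over prescribed times as in \eqref{eq:words}, and using $J\ge1$ and Lemma \ref{lem:vol},
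\[
\int_{\mathcal D}\Prob(E_2\mid x^1=x)\,dx\le\frac{\delta_1}\omega\sum_{j=1}^K\sum_{\mathbf t}\int\sL_1\cdots\sL_{j-1}(J_j\one_{B_R})\le C\delta_1 .
\]
As $\mathcal D\subseteq\sQ$ has finite volume, the same bound holds for $E_1\cup E_2$.

\textbf{Step 3.} Let $x^1\in\mathcal D$ and suppose neither event occurs. We claim that $x^j\in\sK$ and $u_j\le\gamma+(j-1)\kappa$ for $j\le K+1$. This holds for $j=1$. If it holds up to $j\le K$, then step $j$ is $\kappa$-accurate by Lemma \ref{lem:acc}. So $\|p^j-x^j\|^2\le2T(\gamma+1)$ and $x^{j+1}\in B_R$. By \eqref{eq:desc}, $u(x^{j+1},T)\le u_{j+1}\le\gamma+j\kappa$, which proves the claim.

Lemmas \ref{lem:entry} and \ref{lem:trap} now show that $x^k\in\sQ$ for all large $k$. Apply Steps 1--3 of the previous proof to the set $\sQ$, with tolerances tending to zero. For almost every $x^1\in\mathcal D$, we obtain $f(x^k)\to0$ almost surely outside $E_1\cup E_2$.
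\end{proof}

\section{Construction of the Examples}\label{app:ex}

This appendix proves Theorem \ref{thm:sharp}. Lemmas \ref{lem:lap} and \ref{lem:samp} do not involve $\alpha$, so they remain available. By Lemma \ref{lem:lap}, the region where $\varphi-u$ exceeds a fixed positive number contributes $o(1)$ to the mass and mean of $\rho$. All $o(1)$ terms below are uniform as $\delta_1\to0$.

\paragraph{Part i)} Let $f(x)=\big||x|-1\big|$ on $[-2,2]$. Its only stationary points are $\pm1$, so there are no spurious points. If $x^1=0$ and $N_k\equiv\infty$, symmetry gives $x^k=0$ for all $k$. \qed

\paragraph{Part ii)} Take $T=1$, $\tau=t_1=\eta_-$, $\eta_+=1/\tau$, $\theta_1=\theta_2=1/4$ and $\varepsilon=1/2$. Since $\tau<1$, we can choose $d\ge3$ and $c$ with
\[
\frac{d^2+1}2<c<\frac{d^2-4}{2\tau}.
\]
Let $\Omega=[-2d,2d]^2$, $P_\pm=(\pm d,0)$, $W=(0,1)$, $W'=(1-\alpha)W$ and $L=2(\diam\Omega)^2/\tau+c$. Define
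\[
f(y)=\min\big\{L\|y-P_+\|,\ L\|y-P_-\|,\ c+b(y-W)\big\},\qquad
b(y)=\begin{cases}L\|y\|^{1/2}&\text{if }\alpha=1,\\[2pt]\dfrac{\|y\|^2}{2\tau(\alpha-1)}&\text{if }\alpha>1.\end{cases}
\]
At any point other than $P_\pm$ and $W$, moving toward the center of an active piece decreases $f$ at a linear rate. Also $f(W)=c>\|W-P_+\|^2/2$. So there are no spurious points. For $x\in\Omega$, each cone plus $\|\cdot-x\|^2/2t$ is minimized only at its vertex.

Fix $\varrho\le\min(\tau/8,2-\alpha)$ so small that $c+2/\tau<(d-\varrho)^2/2\tau$. We claim that
\begin{equation}\label{eq:collapse}
G(x)=W+O(\delta^2)\quad\text{if }t=\tau\text{ and }\dist(x,\{W,W'\})\le\varrho .
\end{equation}
Here $\|x-W\|\le2$, so the minimum of the third piece of $\varphi$ lies below those of the cones by a fixed margin.
\begin{itemize}
\item If $\alpha>1$, then $\varphi$ is quadratic near its unique minimizer $\hat x=(W+(\alpha-1)x)/\alpha$. Hence $m-\hat x$ is exponentially small in $1/\delta$, and $(1-\alpha)x+\alpha\hat x=W$.
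\item If $\alpha=1$, the third piece of $\varphi$ exceeds $\varphi(W)$ by between $\frac L2\|y-W\|^{1/2}$ and $\frac{3L}2\|y-W\|^{1/2}$. The substitution $y=W+\delta^2z$ gives $\E_\rho\|y-W\|=O(\delta^2)$.
\end{itemize}
This proves \eqref{eq:collapse}.

By Lemma \ref{lem:samp}i, with probability at least $1/2$ we have $\|e^k\|\le N_k^{-1/3}\le\delta_k^2$ whenever $x^k\in\Omega$. On this event, suppose $\|x^k-W\|\le\varrho$ and $t_k=\tau$. The next three steps return to such a state.
\begin{enumerate}
\item By \eqref{eq:collapse}, $x^{k+1}=W+O(\delta_k^2)=W+O(\delta_{k+1}^2)$. Thus $\|g^k\|\le2\varrho/\tau\le1/4$ and $t_{k+1}=1$.
\item At $(W,1)$ the proximal set is $\{P_+,P_-\}$, so symmetry gives $m(W)=o(1)$. Since $\|Dm\|\le C/\delta_{k+1}$, also $p^{k+1}=o(1)$. Hence $x^{k+2}=W'+o(1)$ and $\|g^{k+1}\|=1+o(1)$, so $t_{k+2}=\tau$.
\item By \eqref{eq:collapse}, $x^{k+3}=W+o(1)$. Hence $\|g^{k+2}\|=1/\tau+o(1)>\frac14\|g^{k+1}\|+\frac12$, so $t_{k+3}=\tau$.
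\end{enumerate}
From any $x^1\in B(W,\varrho)$, the iterates therefore stay within $\varrho$ of $\{W,W'\}$, where $f\ge1$. \qed

\paragraph{Part iii)} Let $\Omega=\R^2$, $P_\pm=(\pm1,0)$, $W=(0,0.6)$ and
\[
f(y)=\min\big\{100\|y-P_+\|,\ 100\|y-P_-\|,\ 0.6+100\|y-W\|\big\}.
\]
Take $\gamma=0.55$, $t_1=T=1$, $\tau=\eta_-=1/4$, $\alpha=0.9$, $\varepsilon=0.005$ and $N_k\equiv\infty$. The only stationary points in $\sS_\gamma$ are $P_\pm$, and all hypotheses of \cite[Theorem 2.1]{HWO} hold when $\|x^1\|\le0.02$. For $x=(x_1,x_2)\in B_1$, the proximal points lie in $\{P_+,P_-,W\}$. The point $W$ is the only one if
\begin{equation}\label{eq:W}
0.64-2|x_1|+1.2\,x_2>1.2\,t,
\end{equation}
and it is not a proximal point if the reverse strict inequality holds.

Let $x^1=(\delta_1s,z)$ with $s\in[0.01,0.02]$ and $|z|\le0.01$. At $((0,z),1)$, the density $\rho$ is even in $y_1$ and concentrates at $P_\pm$. The density at $x^1$ is obtained by multiplying it by $\exp(sy_1)$ and normalizing. The exponential moment bound of Lemma \ref{lem:lap} then gives $p^1=(\tanh s,0)+o(1)$. Hence $\|g^1\|>\varepsilon$, $t_2=1/4$ and $\|x^2\|\le0.02$.

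By \eqref{eq:W}, $p^2=W+o(1)$. So $x^3$ lies in the rectangle $\Pi=[-0.01,0.01]\times[0.5,0.7]$. On $\Pi$, the left side of \eqref{eq:W} is at least $1.22$. Thus $m=W+o(1)\in\Pi$ for all $t\in[1/4,1]$, and the iterates never leave $\Pi$, where $f\ge0.6$. For every small $\delta_1$, convergence therefore fails on a subset of $\mathcal D$ of area $2\cdot10^{-4}\delta_1$. \qed

\end{document}
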